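# Near-optimal training designs for Gaussian-process emulation of Bayesian posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulator is expensive, Bayesian inversion is carried out on an emulator, and one must decide where to run the simulator. The best sequential choice solves an intractable dynamic program. We prove that two myopic rules compete with every sequential method.

We assume Gaussian noise and a forward map drawn from a Gaussian process with known mean and covariance. The kernel, the parameter space and the prior are arbitrary. Error is the squared Hellinger distance to the true posterior, averaged over the forward map given the data, and cost is the number of simulator runs. Our bounds involve a quantity $K$ which, for typical data, is of the order of $\log(1/\varepsilon)$ plus a log-determinant of the signal-to-noise ratio.

The first rule solves a static variance-reduction problem in each round. After $O(K\log(1/\varepsilon))$ rounds of $n+1$ runs, it matches any method with $n$ sequential runs, up to a universal constant factor and an additive $O(\varepsilon)$. With an explicit additive increase in the ensemble size, this also holds for noisy simulators. The second rule, for noise-free simulators, draws points in proportion to the emulator variance of the likelihood tempered with $\alpha=1/2$. With $d_y$ outputs, it needs $O((N+d_y)K^2\log(1/\varepsilon))$ runs to match any method that uses $N$ adaptively chosen linear functionals of the forward map. No other exponent $\alpha$ has this property, and the linear dependence of the number of rounds on $K$ is necessary up to logarithms.

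## 1 Introduction

Emulator-based inversion replaces a simulator by a regression model fitted to a small number of runs [2, 3]. Its accuracy depends on where those runs are placed. Runs spread over the prior are largely wasted when the data are informative. Runs concentrated on the posterior require knowing the posterior, and may leave its tails unresolved [5].

Bouillon and Dunbar [1] work between these extremes. They build likelihood-informed subspaces (LIS) from tempered posteriors and train the emulator of the *calibrate, emulate, sample* (CES) framework at the exponent $\alpha=0.5$. They remark that tempered training points may give better emulators, and they ask whether their subspaces have an optimal $\alpha$. We study the design problem behind these observations: can a few rounds of simply chosen ensembles do as well as the best possible use of the simulator?

Many sequential design rules have been proposed [6, 7, 8], and [9] is a recent survey. The guarantees that we know of are of three kinds:

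- consistency [10, 11];
- rates inherited from designs that fill the whole parameter space [4, 12];
- regret bounds in terms of the kernel's information gain over the whole space [13].

None compares a rule with the best adaptive method for the problem at hand. The distinction matters, because adaptivity can reduce the cost exponentially (Proposition 2). The usual tool for such comparisons is adaptive submodularity [14, 15], but variance reduction is not submodular even in linear Gaussian models [16].

Comparisons of the desired kind exist for *linear* approximation. Sampling in proportion to the residual variance competes with the best low-rank approximation [17, 18, 19], and random function values compete with general linear information [20]. In those problems the norm is known in advance. Here the relevant norm is weighted by the posterior, which depends exponentially on the unknown forward map.

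We overcome this by applying the LIS idea [21, 1] to the space of forward maps instead of the space of parameters. The emulator defines a diagnostic operator on that space. The main step shows that an adaptive method can remove most of the remaining error only if its measurements overlap this fixed operator. A static design can then achieve a comparable overlap, and an entropy potential turns the overlap into progress.

### 1.1 Our contributions

All results are for the Gaussian model of Section 2.

- **(C1)** We reduce sequential design for the nonlinear inverse problem to a short sequence of static variance-reduction problems, for noisy and noise-free simulators (Theorem 1).
- **(C2)** For noise-free simulators, we show that a random rule needing neither derivatives nor optimization competes with all adaptive methods, including those that measure arbitrary linear functionals (Theorem 2).
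- **(C3)** We show that this rule must use $\alpha=1/2$, that sampling a tempered posterior does not suffice, and that the number of rounds is nearly optimal (Propositions 1 and 2).

## 2 Bayesian inverse problems and emulation

Let $X$ have prior $\mu$ on a standard Borel space. After whitening the observations, the inverse problem is
$$Y=G(X)+\eta,\qquad \eta\sim\mathcal N(0,I_{d_y}).$$
For the observed value $y^\dagger$, the likelihood, evidence and posterior are
$$\ell(x)=e^{-|y^\dagger-G(x)|^2/2},\qquad Z=\int\ell\,d\mu,\qquad \pi=\ell\mu/Z .$$

**Assumption 1.** The map $G$ is a measurable Gaussian process with known mean and covariance, and $G$, $X$, $\eta$ are independent. We write
$$G(x)=\bar G(x)+\Phi(x)\theta,$$
where $\theta$ is standard Gaussian white noise on a separable Hilbert space $H$ and $\Phi(x):H\to\mathbb R^{d_y}$ is bounded and linear.

**Assumption 2.** A *run* at $x$ returns $G(x)$ plus independent $\mathcal N(0,\tau^2I)$ noise, with $\tau\ge0$ known.

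The noisy evaluations in [1] correspond to $\tau=1$. We include the noise of the runs among the coordinates of $\theta$.

### 2.1 Methods and their error

A *measurement* returns $\langle\theta,h\rangle$ for a chosen $h\in H$. A run consists of $d_y$ measurements. A partial derivative or a Fourier coefficient of one output is one measurement.

A *method* chooses measurements one after another, using $y^\dagger$, earlier results and independent randomness. It then returns any probability measure $\hat\pi$.

Throughout, $\mathbb E$ averages over $\theta$ and the method's randomness, with $y^\dagger$ treated as a constant. Conditioning on $Y=y^\dagger$ reweights this law by $Z/\bar Z$, where $\bar Z=\mathbb EZ$. The expected error given the data is therefore
$$\operatorname{err}(\hat\pi)=\frac{\mathbb E\big[Z\operatorname{hell}^2(\pi,\hat\pi)\big]}{\bar Z},\qquad \operatorname{hell}^2(\pi,\hat\pi)=1-\int\sqrt{d\pi\,d\hat\pi}.$$

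### 2.2 The emulated posterior

A *state* $F$ is the information gathered by a method up to some point. Given $F$, the part of $\theta$ orthogonal to the measured directions is still standard white noise. Hence $G(x)\mid F\sim\mathcal N(G_F(x),S_F(x))$, by the usual regression formulas.

With $r_F=y^\dagger-G_F$, every tempered likelihood has an explicit conditional mean:
$$\ell_F^{(\alpha)}:=\mathbb E[\ell^\alpha\mid F]=\det(I+\alpha S_F)^{-1/2}\exp\Big(-\frac\alpha2\,r_F^\top(I+\alpha S_F)^{-1}r_F\Big).\tag{1}$$
We write $\ell_F=\ell_F^{(1)}$. The *emulated posterior* $\pi_F\propto\ell_F\,\mu$ is the variance-inflated approximation used in [3, 4].

## 3 Training designs from tempered likelihoods

### 3.1 Definition of the designs

Both designs proceed in rounds, and each round runs an ensemble of $J$ points in parallel. We write $F_t$ for the state after $t$ rounds. The output is $\pi_{F_t}$.

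**Definition 1 (Optimized design).** Set
$$A_F=(I+S_F)^{-1},\qquad W_F=A_F(I-A_F)+A_Fr_Fr_F^\top A_F .$$
Let $S_{F,\mathbf x}$ be the emulator covariance after further runs at $\mathbf x=(x_1,\dots,x_J)$, with repetitions allowed. It does not depend on the outcomes of these runs. In each round, choose (measurably) an ensemble that attains at least half the supremum of
$$\int \operatorname{Tr}\big[W_F\,(S_F-S_{F,\mathbf x})\big]\,\ell_F\,d\mu .\tag{2}$$

**Definition 2 (Random design).** In each round, draw $J$ independent points from the probability measure proportional to $v_F\,\mu$, where
$$v_F(x)=\operatorname{Var}\big(\ell(x)^{1/2}\mid F\big)=\ell_F^{(1)}(x)-\ell_F^{(1/2)}(x)^2 .$$
If $v_F=0$ almost everywhere, then $\pi_F=\pi$ and we stop.

**Remark 1 (Relation to earlier constructions).** The matrix $A_F(x)$ acts as a local tempering exponent, which rises to $I$ as the emulator improves. If $A_F=\alpha I$, then $W_F=\alpha(1-\alpha)I+\alpha^2r_Fr_F^\top$. Apart from one factor $\alpha$, this is the inner matrix of the $\alpha$-LIS diagnostic in [1].

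Criterion (2) is a relative of the integrated-variance criteria in [6, 7, 8]. Drawing points according to the variance of the untempered posterior density was proposed in [7]. The square root of the likelihood is modeled directly in [22].

### 3.2 The information parameter

Our bounds depend on the problem through
$$R=\log\Big(\frac1{\bar Z}\int\frac{\mathbb E[\ell^2]}{\mathbb E[\ell]}\,d\mu\Big)\ge0,\qquad \chi=\frac1{\bar Z}\,\mathbb E\int\ell\,|y^\dagger-G|^2\,d\mu .$$
Both are determined before any run is made. The number $\chi$ is the conditional mean of $|\eta|^2$ given the data, so its average over the data is $d_y$.

To interpret $R$, let $S_0(x)$ be the prior covariance of $G(x)$, and put
$$R_0=\log\int\det(I+S_0)\,d\mu .$$
The data have density $(2\pi)^{-d_y/2}\bar Z$. A Gaussian integration using (1) shows that the mean of $e^R$ over the data is exactly $e^{R_0}$. Consequently,
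$$R\le R_0+\log(1/\varepsilon)\tag{3}$$
outside a set of data of probability at most $\varepsilon$. In particular, $R$ grows only logarithmically as the observation noise shrinks.

## 4 Results

We make Assumptions 1 and 2, and fix any $y^\dagger$, any $\varepsilon\in(0,1/2)$ and any
$$K\ge2R+4\log(2/\varepsilon).$$
The letters $C$ and $c$ denote positive universal constants. Proofs are in Appendices A and B.

### 4.1 Comparison with all sequential designs

**Theorem 1.** Let $\hat\pi$ be the output of any method that uses at most $n$ runs. If
$$J\ge n+1+\frac{\tau^2\chi}{\varepsilon}\qquad\text{and}\qquad t\ge CK\log\frac1\varepsilon,$$
then the optimized design satisfies
$$\operatorname{err}(\pi_{F_t})\le C\big(\operatorname{err}(\hat\pi)+\varepsilon\big).$$

The term $\tau^2\chi/\varepsilon$ is the cost of averaging out the noise at a single point. It is added to $n$ and does not multiply it.

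### 4.2 Comparison with all linear information

**Theorem 2.** Let $\tau=0$, and let $\hat\pi$ be the output of any method that uses at most $N$ measurements. For every $J\ge1$ and
$$t\ge CK\Big(1+\frac{(N+d_y)K}{J}\Big)\log\frac1\varepsilon,$$
the random design satisfies
$$\operatorname{err}(\pi_{F_t})\le C\big(\operatorname{err}(\hat\pi)+\varepsilon\big).$$
If the covariance of $G$ is a scalar kernel times a fixed invertible matrix, and the competing method uses $n$ runs, then $N+d_y$ may be replaced by $n+1$.

For any $J\le(N+d_y)K$, the total cost is $O((N+d_y)K^2\log(1/\varepsilon))$ runs. The rule does not use $N$, $K$ or $\varepsilon$, so a single sequence of runs satisfies the bound for all of them.

By (3) and $\operatorname{err}\le1$, both theorems with $\tau=0$ also hold for errors averaged over the data, with $K=C(R_0+\log(1/\varepsilon))$.

### 4.3 The exponent and the number of rounds

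**Proposition 1.** Let $\tau=0$ and $d_y=1$. The following hold for any ensemble size.

(a) Fix $\alpha>0$ with $\alpha\ne1/2$, and replace $v_F$ in Definition 2 by $\operatorname{Var}(\ell^\alpha\mid F)$. For all large integers $k$, there is a problem with $R\le C$ on which two runs suffice for error $C/k$, while this rule has error at least $c$ after $\lfloor\sqrt k\rfloor$ runs.

(b) Replace $v_F$ by $(\ell_F)^\alpha$, with any schedule of exponents $\alpha\in[0,1]$. For all large $k$, there is a problem with $R\le C$ on which two runs suffice for error zero, while this rule has error at least $c/k$ after $\lfloor\sqrt k\rfloor$ runs.

Thus Theorem 2 fails for each of these variants.

**Proposition 2.** For every integer $h\ge8$, there is a problem with $\tau=0$ and $R\le5h\log h$ on which $h$ sequential runs give error at most $1/h$. On this problem, every method with $t$ rounds of $J$ runs has error at least $1/32$ whenever
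$$t\le\frac{h-1}{4(\log_2J+3)}.$$

A single round therefore needs exponentially many runs. For ensembles of size polynomial in $h$, at least of order $R/\log^2R$ rounds are necessary.

## 5 Application to the *calibrate, emulate, sample* framework

Theorem 2 supports merging the calibration and emulation stages:

1. **Calibrate.** Draw an ensemble from $v_F\,\mu$ and run the simulator on it.
2. **Emulate.** Condition the Gaussian process on all runs so far. Return to step 1 while the budget lasts.
3. **Sample.** Draw from $\pi_F$.

Any pipeline that builds reduced spaces from $N$ scalar values or derivatives of $G$, and then trains an emulator on those data, is a competing method in Theorem 2. Under Assumption 1, the procedure above matches it at the stated cost.

The theorems also transfer bounds from specialized algorithms to the two generic designs. Here is an example.

**Corollary 1 (Small noise).** Let $\mu$ be any prior on $[0,1]^{d_x}$, let $\tau=0$, and let $G=G_0/\sigma$ with $\sigma\le1/2$. Suppose that $G_0$ is a fixed Gaussian process with bounded variance and almost surely bi-Lipschitz paths. For any fixed target error, averaged over the data, the optimized design needs $O(\log^2(1/\sigma))$ runs and the random design needs $O(\log^3(1/\sigma))$ runs. The constants depend on the target error, the dimensions and the law of $G_0$.

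## 6 Discussion and outlook

When the emulator's prior is correct, little is lost by planning one round at a time. For noise-free simulators, sampling an explicit density is enough, provided that the likelihood is tempered with $\alpha=1/2$.

The results have three limitations.

- They are average-case statements for a known Gaussian process. They do not cover estimated hyperparameters or a misspecified kernel, where dimension reduction may help to identify the model.
- Only simulator runs are counted. Maximizing (2), or sampling $v_F\,\mu$ and $\pi_F$, needs no runs but can be computationally hard.
- The constants are large, and we do not know whether the factor $K^2\log(1/\varepsilon)$ in the total cost of the random design is sharp.

## Appendix A. Derivation of the guarantees

Put $U(F)=\int v_F\,d\mu$. By the law of total variance, $\mathbb EU(F)$ does not increase when information is added.

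### A.1 The error is governed by $U$

**Lemma 1.** Let $F$ be a state.

(a) We have $\operatorname{err}(\pi_F)\le2\,\mathbb EU(F)/\bar Z$.

(b) Let $\hat\pi$ be determined by $F$. Obtain $F^+$ by drawing $x'\sim\pi_F$ and making $k\ge1$ runs at $x'$. Then
$$\mathbb EU(F^+)/\bar Z\le16\operatorname{err}(\hat\pi)+\tau^2\chi/k .$$

*Proof.* Write $g=\sqrt\ell$.

(a) Let $\varphi\in[0,\pi/2]$ be the angle between $g$ and $\sqrt{\ell_F}$ in $L^2(\mu)$. Then
$$Z\operatorname{hell}^2(\pi,\pi_F)=Z(1-\cos\varphi)\le Z\sin^2\varphi\le\int(g-\sqrt{\ell_F})^2\,d\mu .$$
Pointwise, we have
$$\mathbb E[(g-\sqrt{\ell_F})^2\mid F]=2\sqrt{\ell_F}\,\big(\sqrt{\ell_F}-\ell_F^{(1/2)}\big)\le2v_F .$$

(b) Let $p^2$, with $p\ge0$, be the density of the $\mu$-absolutely continuous part of $\hat\pi$. Expanding the square gives
$$\int(g-\sqrt Z\,p)^2\,d\mu\le2Z\operatorname{hell}^2(\pi,\hat\pi).$$

Condition on $F$, and let $\|\cdot\|$ be the conditional $L^2$ norm of random variables. The variables $e_x=g(x)/\sqrt{\ell_F(x)}$ and $e=\sqrt{Z/\mathbb E[Z\mid F]}$ are nonnegative unit vectors. Since $\sqrt Z\,p(x)$ is a multiple of $e$,
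$$\|g(x)-\sqrt Z\,p(x)\|^2\ge\ell_F(x)\big(1-\langle e_x,e\rangle^2\big)\ge\tfrac12\ell_F(x)\|e_x-e\|^2 .$$
The mean squared distance between two independent copies of a vector is at most twice its mean squared distance to any fixed point. Therefore
$$\iint\ell_F(x)\|e_x-e_{x'}\|^2\,\mu(dx)\,\pi_F(dx')\le8\,\mathbb E[Z\operatorname{hell}^2(\pi,\hat\pi)\mid F].\tag{4}$$

After the $k$ runs, $S_{F^+}(x')\preceq(\tau^2/k)I$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(e_{x'}\mid F^+)\le\frac{\tau^2}{4k}\cdot\frac{\mathbb E[\ell(x')\,|y^\dagger-G(x')|^2\mid F^+]}{\ell_F(x')}.\tag{5}$$
Now predict $g(x)$ by $\sqrt{\ell_F(x)}\,\mathbb E[e_{x'}\mid F^+]$. The integrated mean squared error of this predictor is at least $\mathbb EU(F^+)$. By (4), (5) and $(a+b)^2\le2a^2+2b^2$, it is at most $\bar Z\,(16\operatorname{err}(\hat\pi)+\tau^2\chi/(2k))$. ∎

### A.2 The diagnostic operator

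Fix $F$ and $x$. Let $\Phi$ now denote $\Phi(x)$ composed with the projection onto the unmeasured directions. Reweight the conditional law of the unmeasured part of $\theta$ by $\ell(x)/\ell_F(x)$, and call the result the *tilted law*. It is Gaussian with mean $b$ and covariance $I-B$, where
$$b=\Phi^\top A_Fr_F,\qquad B=\Phi^\top A_F\Phi .$$
The operator $B$ has finite rank and eigenvalues $\lambda_i\in[0,1)$. Define
$$T=bb^\top+B^2=\Phi^\top W_F\Phi,\qquad s=\operatorname{Tr}T,\qquad \psi(B)=-\log\det(I-B)-\operatorname{Tr}B .$$
The relative entropy of the tilted law is
$$L=\mathbb E\Big[\frac\ell{\ell_F}\log\frac\ell{\ell_F}\,\Big|\,F\Big]=\frac{|b|^2+\psi(B)}2\ge\frac s4 .$$

The *diagnostic operator* is $M_F=\int\ell_F\,T\,d\mu$. It has finite trace, because $\ell_FL\le\ell_F\log(1/\ell_F)\le1$. If $P$ projects onto the new directions measured by an ensemble $\mathbf x$, then $S_F-S_{F,\mathbf x}=\Phi P\Phi^\top$. Criterion (2) therefore equals $\operatorname{Tr}(PM_F)$.

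The Hellinger affinity of two Gaussians gives
$$\frac{v_F}{\ell_F}=1-e^{-\langle b,(I-B/2)^{-1}b\rangle/4}\prod_i\sqrt{1-\frac{\lambda_i^2}{(2-\lambda_i)^2}} .$$
The $i$th factor lies between $1-\lambda_i^2$ and $e^{-\lambda_i^2/8}$. Hence
$$\tfrac19\min(1,s)\le v_F/\ell_F\le\min(1,s).\tag{6}$$
If $s\le1/4$, then $\psi(B)\le\operatorname{Tr}B^2$ and so $L\le s$. Together with $s\le4L$ and (6), this yields
$$\ell_F\max(s,L)\le36K\,v_F\qquad\text{whenever }L\le K .\tag{7}$$

The points with $L>K$ contribute little. Write $\ell_0=\mathbb E\ell$. The inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\int\ell_F\,e^{L/2}\,d\mu\le\mathbb E\int\frac{\ell^{3/2}}{\ell_F^{1/2}}\,d\mu\le\Big(\mathbb E\int\frac{\ell^2}{\ell_0}\,d\mu\Big)^{1/2}\Big(\mathbb E\int\frac{\ell\,\ell_0}{\ell_F}\,d\mu\Big)^{1/2}=\bar Ze^{R/2}.$$
Since $L\le2e^{L/4}$, the choice of $K$ implies
$$\mathbb E\int_{\{L>K\}}\ell_FL\,d\mu\le2\bar Ze^{R/2-K/4}\le\varepsilon\bar Z .\tag{8}$$

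We also need the update formulas. Let $F'$ extend $F$, let $P$ project onto the newly measured directions, and let $z=P\theta$. Put $P^\perp=I-P$, $B_P=PBP$ and $\zeta=z-Pb$. Marginalizing and conditioning the tilted law gives
$$-2\log(\ell_{F'}/\ell_F)=\log\det(I-B_P)+\langle\zeta,(I-B_P)^{-1}\zeta\rangle-|z|^2,\tag{9}$$
$$b'=P^\perp b-P^\perp B(I-B_P)^{-1}\zeta,\qquad B'=P^\perp BP^\perp+P^\perp BP(I-B_P)^{-1}PBP^\perp .\tag{10}$$
The new emulator depends only on $(P,z)$, so these identities also hold when $P$ is chosen adaptively.

### A.3 Adaptive progress requires overlap

The next lemma is the main step. Its operator $T$ is computed before the new measurements are made.

**Lemma 2.** Let $F'$ be obtained from $F$ by a bounded number of adaptive measurements, and let $P$ project onto the new directions. For every $x$,
$$v_F\le120\,\mathbb E[v_{F'}\mid F]+4096\,\ell_F\,\mathbb E[\operatorname{Tr}(PT)\mid F].$$

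*Proof.* All expectations are conditional on $F$. Put $\kappa=\mathbb E\operatorname{Tr}(PT)$ and $\delta=\min(1,\sqrt s)/16$. If $s=0$ or $\kappa>\delta^2/16$, the claim follows from (6). Assume otherwise.

*Step 1: the new observations are small in the relevant directions.* Orthonormalize the new directions as $u_1,u_2,\dots$, using the zero vector for a redundant measurement. Each $u_j$ is chosen before $z_j=\langle\theta,u_j\rangle$ is seen. Thus $z^{(j)}=\sum_{i\le j}z_iu_i$ is a martingale with final value $z$, and
$$\mathbb E\big[\langle b,z\rangle^2+|Bz|^2\big]=\kappa .$$

The quantity $D=\langle z,Bz\rangle-\operatorname{Tr}B_P$ is the sum of the martingale differences
$$2z_j\langle u_j,Bz^{(j-1)}\rangle+(z_j^2-1)\langle u_j,Bu_j\rangle .$$
Moreover, $\langle u_j,Bz^{(j-1)}\rangle$ is the conditional expectation of $\langle u_j,Bz\rangle$ just before $z_j$ is seen. The inequalities of Jensen and Bessel therefore give
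$$\mathbb ED^2\le4\,\mathbb E\sum_j\langle u_j,Bz\rangle^2+2\,\mathbb E\sum_j|Bu_j|^2\le6\kappa .$$
By Markov's inequality, with probability at least $1/2$,
$$|Pb|^2+\|BP\|_{\mathrm{HS}}^2+\langle b,z\rangle^2+|Bz|^2+D^2\le16\kappa\le\delta^2 .\tag{11}$$

*Step 2: on this event, $\ell_{F'}$ remains comparable to $\ell_F$.* We have $\|B_P\|\le1/2$ and $|B\zeta|\le2\delta$. Insert $\log\det(I-B_P)\le-\operatorname{Tr}B_P$ and $(I-B_P)^{-1}\preceq I+B_P+2B_P^2$ into (9). This gives
$$-2\log\frac{\ell_{F'}}{\ell_F}\le\big(|\zeta|^2-|z|^2\big)+\big(\langle\zeta,B\zeta\rangle-\operatorname{Tr}B_P\big)+2|B\zeta|^2 .$$
By (11), the three terms are at most $2\delta+\delta^2$, $\delta+3\delta^2$ and $8\delta^2$. Their sum is less than $1$, so $\ell_{F'}\ge e^{-1/2}\ell_F$.

*Step 3: on this event, $s'=|b'|^2+\|B'\|_{\mathrm{HS}}^2$ remains comparable to $s$.* By (10),
$$\|B'\|_{\mathrm{HS}}\ge\|P^\perp BP^\perp\|_{\mathrm{HS}}\ge\|B\|_{\mathrm{HS}}-2\delta .$$
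Since $(I-B_P)^{-1}\zeta=\zeta+(I-B_P)^{-1}B_P\zeta$, we also have
$$|b'-b|\le|Pb|+3|B\zeta|\le7\delta .$$
Hence $\sqrt{s'}\ge\sqrt s-8\delta\ge\sqrt s/2$.

Applying (6) to both states gives $v_{F'}\ge e^{-1/2}v_F/36$ on the event (11). Therefore $\mathbb Ev_{F'}\ge v_F/120$. ∎

### A.4 Overlap decreases a potential

Define $\Psi(F)=\int\ell_F\,(L+\psi(B))\,d\mu$. Since $\psi(B)\le2L$, the bounds (7) and (8) give
$$0\le\mathbb E\Psi(F)\le108K\,\mathbb EU(F)+3\varepsilon\bar Z .\tag{12}$$

**Lemma 3.** Let $F'$ be obtained from $F$ by running an ensemble $\mathbf x$, and let $P$ project onto the new directions. Then
$$\mathbb E[\Psi(F')\mid F,\mathbf x]\le\Psi(F)-\tfrac12\operatorname{Tr}(PM_F).$$

*Proof.* Fix $x$. Under the tilted law, the new observations have density $\ell_{F'}/\ell_F$ with respect to their original law. Their relative entropy is at least $|Pb|^2/2$. The chain rule for relative entropy gives
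$$\mathbb E[\ell_{F'}L'\mid F,\mathbf x]\le\ell_F\,\big(L-\tfrac12|Pb|^2\big).$$

The operator $B'$ does not depend on the outcomes, and $\ell_{F'}$ has conditional mean $\ell_F$. By (10) and the Schur identity $\det(I-B)=\det(I-B_P)\det(I-B')$,
$$\psi(B)-\psi(B')=\psi(B_P)+\operatorname{Tr}\big[P^\perp BP(I-B_P)^{-1}PBP^\perp\big].$$
The right-hand side is at least
$$\tfrac12\|B_P\|_{\mathrm{HS}}^2+\|P^\perp BP\|_{\mathrm{HS}}^2\ge\tfrac12\operatorname{Tr}(PB^2).$$
Add the two estimates and integrate over $x$. ∎

### A.5 Random ensembles achieve overlap

Let $M_F^\circ=\int_{\{L\le K\}}\ell_F\,T\,d\mu$, so that $M_F^\circ\preceq M_F$. The following is the sampling argument of [17, 18], applied to this operator.

**Lemma 4.** Let $\tau=0$, and let $\Sigma$ be the sum of the $N'$ largest eigenvalues of $M_F^\circ$. One round of the random design satisfies
$$\mathbb E[\operatorname{Tr}(PM_F^\circ)\mid F]\ge\frac{\Sigma^2}{\Sigma+N'\omega},\qquad\omega=\frac{36K\,U(F)}J,$$
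with the convention $0/0=0$.

*Proof.* Condition on $F$, and let $h$ be a unit eigenvector with eigenvalue $\lambda>0$. The vector
$$w=\frac1J\sum_{j=1}^J\mathbf 1_{\{L(x_j)\le K\}}\frac{U(F)\,\ell_F(x_j)}{v_F(x_j)}\,T(x_j)h$$
lies in the range of $P$. It has mean $\lambda h$, because (6) shows that $T$ vanishes wherever $v_F$ does.

From $|Th|^2\le s\langle h,Th\rangle$ and (7), we obtain $\mathbb E|w|^2\le\lambda^2+\omega\lambda$. Since $\lambda=\mathbb E\langle Ph,w\rangle$, the Cauchy–Schwarz inequality gives
$$\mathbb E|Ph|^2\ge\lambda/(\lambda+\omega).$$
Multiply by $\lambda$, sum over the $N'$ leading eigenvectors, and apply Cauchy–Schwarz once more. ∎

### A.6 Proof of Theorems 1 and 2

Extend the competing method as in Lemma 1(b), with $k=1+\lfloor\tau^2\chi/\varepsilon\rfloor$. Its final state $F^*$ satisfies
$$\mathbb EU(F^*)/\bar Z\le\rho^*:=16\operatorname{err}(\hat\pi)+\varepsilon .$$
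The extended method uses at most $J$ runs in Theorem 1, and at most $N'=N+d_y$ measurements in Theorem 2.

Put $\rho_t=\mathbb EU(F_t)/\bar Z$ and $p_t=\mathbb E\Psi(F_t)/\bar Z$. Both sequences are nonincreasing, and $\rho_0\le1$.

*Step 1: the competitor has overlap with our operator.* For the analysis only, run the extended method after round $t$, with fresh randomness and ignoring our results. Let $P_t^*$ project onto the directions that it adds to $F_t$. The combined state contains $F^*$, so its expected $U$ is at most $\rho^*\bar Z$.

Integrate Lemma 2 over $\{L\le K\}$. On the complement, use $v_F\le\ell_FL$ and (8). This yields
$$\rho_t\le\varepsilon+120\rho^*+4096\,a_t,\qquad a_t=\mathbb E\operatorname{Tr}(P_t^*M_{F_t}^\circ)/\bar Z .$$
Set $\rho_\flat=2\varepsilon+240\rho^*$. Then $a_t\ge\rho_t/8192$ whenever $\rho_t>\rho_\flat$.

*Step 2: our next ensemble has comparable overlap.* Let $P_t$ be its projection, and put $g_t=\mathbb E\operatorname{Tr}(P_tM_{F_t})/\bar Z$.

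In Theorem 1, every realization of the competitor's points is contained in an admissible ensemble, and (2) depends only on the points. Hence $g_t\ge a_t/2$.

In Theorem 2, $P_t^*$ has rank at most $N'$, so $\operatorname{Tr}(P_t^*M_{F_t}^\circ)\le\Sigma$. Lemma 4 and Cauchy–Schwarz give
$$g_t\ge\frac{a_t^2}{a_t+36N'K\rho_t/J}.$$

Let $\Lambda=1$ in the first case and $\Lambda=1+N'K/J$ in the second. By Lemma 3 and (12), whenever $\rho_t>\rho_\flat$,
$$p_t-p_{t+1}\ge c\rho_t/\Lambda\qquad\text{and}\qquad p_t\le111K\rho_t .$$

*Step 3: iteration.* If $\rho_{t+j}>\rho_\flat$, summing over $j$ rounds gives
$$jc\,\rho_{t+j}/\Lambda\le p_t\le111K\rho_t .$$
Thus $\rho_t$ halves within every $\lceil222K\Lambda/c\rceil$ rounds until it reaches $\rho_\flat$. Since $\rho_\flat\ge\varepsilon$, this takes at most $CK\Lambda\log(1/\varepsilon)$ rounds. Lemma 1(a) then gives
$$\operatorname{err}(\pi_{F_t})\le2\rho_\flat\le C(\operatorname{err}(\hat\pi)+\varepsilon).$$

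It remains to prove the last sentence of Theorem 2. Take $H=H_0\otimes\mathbb R^{d_y}$, where $H_0$ is the feature space of the scalar kernel. Runs produce projections of the form $P_0\otimes I$, and the extended competitor's $P_0$ has rank at most $n+1$. Replace $T$ and $M_F^\circ$ by their partial traces over $\mathbb R^{d_y}$. The new $T(x)$ has trace $s$, and its range is measured by a run at $x$. Lemma 4 and Step 2 therefore apply with $N'=n+1$. ∎

## Appendix B. The examples

### B.1 Proof of Proposition 1

Take $y^\dagger=0$ and a finite parameter space on which the values of $G$ are independent. Say that $x$ has *level* $a\ge1$ if $G(x)=a+\xi_x/a$ with $\xi_x$ standard normal. Then
$$\ell(x)=e^{-a^2/2}\exp\big(-\xi_x-\xi_x^2/(2a^2)\big).$$
Uniformly in $a\ge1$,
$$\mathbb E\ell\asymp e^{-a^2/2},\qquad\mathbb E\ell^2\asymp e^{-a^2},\qquad\operatorname{Var}(\ell^\alpha)\asymp_\alpha e^{-\alpha a^2}.$$
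In particular, $R\le C$ in both examples below.

(a) Points $1$ and $2$ have level $a_1$ and share prior mass $m_1$ equally. Another $k$ points have level $a_2$ and share the remaining mass $m_2$ equally. Because $\alpha\ne1/2$, we can arrange that
$$e^{-(2\alpha-1)(a_2^2-a_1^2)/2}=k^2\qquad\text{and}\qquad\frac{m_2e^{-a_2^2/2}}{m_1e^{-a_1^2/2}}=\frac1k .$$
Running points $1$ and $2$, and returning the posterior restricted to them, gives error at most $C/k$.

However, the ratio $m_2e^{-\alpha a_2^2}/(m_1e^{-\alpha a_1^2})$ equals $k$. During the first $\lfloor\sqrt k\rfloor$ runs, at least half of the other points remain unobserved. Each draw therefore selects $1$ or $2$ with probability $O_\alpha(1/k)$.

With probability tending to one, neither point is run and the other points contribute at most $m_1e^{-a_1^2/2}/20$ to $Z$. This event, and the output on it, are independent of $(\xi_1,\xi_2)$.

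On this event, if $\xi_1\in[0,0.1]$ and $\xi_2\in[1,2]$, then $\pi(\{1\})\ge0.65$. If the two intervals are exchanged, then $\pi(\{1\})\le0.35$. Both cases have probability at least $c$ and satisfy $Z\ge c\bar Z$. In one of them the output is at total variation distance at least $0.15$ from $\pi$. Since $\operatorname{hell}^2\ge\mathrm{TV}^2/2$, the error is at least $c$.

(b) Give points $1$ and $2$ level $1$ and mass $1/k$ each. Put the remaining mass on a point where $G=1$ deterministically. Two runs determine $\pi$.

Until point $1$ or $2$ is run, each draw selects one of them with probability at most $C/k$, uniformly in $\alpha\in[0,1]$. With probability tending to one, neither is run. The values of $\sqrt{\pi(\{1\})}$ in the two cases used in (a) differ by at least $c/\sqrt k$. Hence the error is at least $c/k$. ∎

### B.2 Proof of Proposition 2

Let $\mu$ be uniform on $\{0,1\}^h$, and take $d_y=h$ and $y^\dagger=0$. Attach an independent standard normal variable $\xi_w$ to every nonempty binary word $w$, and set
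$$G_j(x)=h^4\,\xi_{x_1\dots x_j}.$$
By (1), $R\le\frac h2\log(1+h^8)\le5h\log h$.

In this proof, probabilities and means are conditional on $Y=0$. Then $X$ is uniform. Given $X$, the values $h^4\xi_w$ are independent and centered Gaussian. Their variance is less than $1$ if $w$ is a prefix of $X$, and is $h^8$ otherwise.

*The sequential method.* Having chosen $j-1$ bits, run a point that continues them with $0$. Choose $0$ as the next bit exactly when $|G_j|\le h^2$. If the earlier bits are correct, this step fails with probability at most $h^{-2}$.

The resulting guess $\hat X$ is a function of $G$, and $\pi(\{\hat X\})$ has mean at least $1-1/h$. The point mass at $\hat X$ therefore has error at most $1/h$. Also, $\pi(\{X\})$ has the same mean as $\sum_x\pi(\{x\})^2$, and that mean is at least $(1-1/h)^2\ge3/4$.

*Methods with few rounds.* After each round, reveal the longest prefix that $X$ shares with any point run so far, together with the next bit of $X$ if there is one. Given this and all observations, the remaining bits are uniform.

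A new ensemble matches $i$ further bits with probability at most $J2^{-i}$. The revealed prefix therefore grows by at most $\log_2J+3$ bits per round on average. Under the stated bound on $t$, at least two bits remain hidden with probability at least $3/4$.

It follows that $\hat\pi(\{X\})$ has mean at most $1/2$. The mean total variation error is thus at least $1/4$, and $\operatorname{err}(\hat\pi)\ge1/32$. ∎

### B.3 Proof of Corollary 1

We construct a competing method. Choose $\beta\ge1$ such that $|\eta|\le\beta$ with probability at least $1-\varepsilon$, and such that $G_0$ is $\beta$-bi-Lipschitz with probability at least $1-\varepsilon$. Put $\delta=\varepsilon/(6\beta^2)$.

Refine the cube dyadically, running the simulator at the center $q$ of each cell. Keep a cell of diameter $d$ only if
$$|G(q)-y^\dagger|\le\beta+\beta d/\sigma .$$
Stop at the first level with $d\le\delta\sigma$.

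Suppose that $G_0$ is $\beta$-bi-Lipschitz. The retained centers at each level lie within distance $2\beta^2(\sigma+d)$ of each other. Their number is bounded in terms of $\beta$, $\delta$ and $d_x$, so $n=O(\log(1/\sigma))$ runs suffice. If this budget is exceeded, return $\mu$.

Otherwise, approximate $\ell$ by $\ell(q)$ on each final cell and by zero elsewhere, and normalize. Return $\mu$ if the total mass is zero. On the bi-Lipschitz event, every $x$ with $|G(x)-y^\dagger|\le\beta$ is retained. On each final cell, $\log\ell$ differs from $\log\ell(q)$ by at most $3\beta^2\delta=\varepsilon/2$. The total variation error is therefore at most
$$\pi(|G-y^\dagger|>\beta)+C\varepsilon .$$
Averaged over $G$ and the data, the first term equals the probability that $|\eta|>\beta$. This method thus has average error at most $C\varepsilon$.

Finally, $R_0=O(\log(1/\sigma))$. Apply the data-averaged forms of Theorem 1 with $J=n+1$ and of Theorem 2 with $N=nd_y$ and $J=1$. ∎
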